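# Constrained versus Regularized ℓ₁-Norm Minimization: A Sharp Coherence Threshold for Uniform Equivalence and the Gap Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the constrained and the regularized $\ell_1$-norm minimization models for recovering all $k$-sparse signals $x$, $k\ge2$, from $b=Ax+z$ with $\|z\|_2\le1$. The matrix $A$ has unit columns and full row rank, and permits noiseless $\ell_1$ recovery. Let $C^*$ and $R^*$ be the worst-case $\ell_2$ errors of the two models, each with the best parameter that can be fixed before $b$ is seen. We prove that $C^*/8\le R^*\le4C^*$ for every such matrix with coherence at most $1/(2k-1)$. Under any larger coherence bound $\mu$, either model can be worse than the other by an unbounded factor. More precisely, with $\omega=((2k-1)\mu-1)/\sqrt{k\mu}$,

$$R^*\lesssim(1+\omega C_1)^{2/3}C_1,\qquad R^*\lesssim(1+\omega C^*)\,C^*,\qquad C^*\lesssim(1+\omega R^*)^{1/2}R^*,$$

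where $C_1$ is the error of the constrained model whose tolerance equals the noise level. For every $k\ge2$ and $1/(2k-1)<\mu\le1$, explicit matrices with arbitrarily large errors attain each bound up to an absolute constant. Without a coherence restriction, the first bound has the sharp asymptotic form $(R^*)^3\le(1+o(1))\,kC_1^5/54$ as $C_1\to\infty$. The same coherence threshold decides whether the regularized Dantzig selector is always within a constant factor of the constrained one.

## I. Introduction

Compressed sensing [1], [2] aims to recover a $k$-sparse signal $x\in\mathbb R^n$, that is, one with at most $k$ non-zero entries, from linear measurements taken with a matrix $A\in\mathbb R^{m\times n}$. For exact data $b=Ax$ the standard method is

$$\min_y\|y\|_1\quad\text{s.t.}\quad Ay=b.\tag{1}$$

For noisy data $b=Ax+z$ with $\|z\|_2\le\epsilon$, one uses either the constrained model

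$$\min_y\|y\|_1\quad\text{s.t.}\quad\|b-Ay\|_2\le\theta,\tag{2}$$

usually with $\theta=\epsilon$, or the regularized model, known as the Lasso [3],

$$\min_y\ \|y\|_1+\frac1{2\lambda}\|b-Ay\|_2^2.\tag{3}$$

Every non-zero solution of (2) solves (3) for some $\lambda$, but this $\lambda$ depends on $b$. A uniform recovery guarantee [4] needs one parameter that works for all sparse signals and all noise vectors. Such guarantees have therefore been proved separately for the two models.

The coherence of a matrix with unit columns $a_i$ is $\max_{i\ne j}|\langle a_i,a_j\rangle|$. Cai, Wang and Xu [5] proved that (2) is robust when the coherence is below $1/(2k-1)$, and that this condition is sharp. Wang, Zhang, Wang and Wang [6] obtained robustness of (3) under the same condition. The history for the restricted isometry property is similar: the sharp thresholds for constrained models [7], [8] were carried over to regularized models in [9] and, for all orders, by R. Y. Zhang [10]. For a fixed signal, Grasmair, Haltmeier and Scherzer [11] and Zhang, Yan and Yin [12] showed that a dual certificate condition governs robustness. The upper bounds in [12] for (2) and (3) nearly agree once $\lambda$ is adapted to the signal.

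These results compare recovery conditions and upper bounds. They do not compare the errors that the two models actually make on a given matrix. Berk, Plan and Yılmaz [13], [14] do compare risks, but under random noise and for the identity or for random matrices. Designs on which the Lasso predicts poorly for every $\lambda$ are also known [15], but the benchmark there is $\ell_0$ minimization.

The authors of [6] report a general belief that (2) and (3) are not equivalent for uniform recovery, while their main theorem transfers a guarantee from one model to the other. This raises the question of how far such a transfer can go. The counterexample of [5] does not answer it, since both models fail on that matrix. We answer it for exactly sparse signals, and we know of no earlier sharp comparison of this kind. Our contributions are as follows.

- Among matrices for which (1) succeeds, the two optimally tuned models have the same worst-case error up to absolute constants when the coherence is at most $1/(2k-1)$. This fails in both directions under every larger coherence bound.
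- Beyond the threshold, we determine the largest possible gaps up to absolute constants in the regime of large errors. The sharp exponents are $5/3$, $2$ and $3/2$.
- We find the exact asymptotic constant in the $5/3$ law when the coherence is unrestricted. We also prove a threshold result for the regularized Dantzig selector (DS) model of [6].

Section II collects notations, lemmas and the test matrices. Section III contains the main results, and Section IV two extensions. Section V concludes.

## II. Notations and Preliminaries

### A. Notations

Fix an integer $k\ge2$. We write $\|\cdot\|$ for the $\ell_2$-norm, $h_S$ for the restriction of $h$ to $S$ (zero elsewhere), and $1_S$ for the indicator vector of $S$.

A matrix $A\in\mathbb R^{m\times n}$ with $n\ge k$ is *admissible* if it has unit columns and rank $m$, and every $k$-sparse $x$ is the unique solution of (1) with $b=Ax$. For $1/(2k-1)\le\mu\le1$, let $\mathcal A(k,\mu)$ be the class of admissible matrices, of any size, with coherence **at most** $\mu$. Put

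$$\omega=\frac{(2k-1)\mu-1}{\sqrt{k\mu}},\qquad\kappa=\sqrt{\frac{1+(k-1)\mu}{k}}\le\sqrt{3\mu}.\tag{4}$$

By homogeneity we take $\epsilon=1$. Let $C(\theta)$ be the supremum of $\|y-x\|$ over all $k$-sparse $x$, all $\|z\|\le1$ and all solutions $y$ of (2) with $b=Ax+z$. Define $R(\lambda)$ in the same way for (3), and set

$$C_1=C(1),\qquad C^*=\inf_{\theta>0}C(\theta),\qquad R^*=\inf_{\lambda>0}R(\lambda).$$

Thus the parameters may depend on $A$, $k$ and the noise level, but not on $b$. Given a solution $y$, we write $h=y-x$ and $r=b-Ay$, so that $z=Ah+r$.

We say that $v\in\mathbb R^m$ *certifies* $y$ if $\|A^Tv\|_\infty\le1$ and $(A^Tv)_i=\operatorname{sgn}y_i$ whenever $y_i\ne0$. The standard optimality conditions read as follows.

- A feasible $y$ solves (1) if and only if it has a certificate.
- A vector $y$ solves (3) if and only if $r/\lambda$ certifies it.
- If $r=\theta v/\|v\|$ for a non-zero certificate $v$ of $y$, then $y$ solves (2). The converse holds for $y\ne0$, since rank $m$ gives Slater's condition.

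Expanding the Gram matrix, as in [16], gives for $A\in\mathcal A(k,\mu)$

$$\|w\|^2-\mu\|w\|_1^2\le\|Aw\|^2\le(1-\mu)\|w\|^2+\mu\|w\|_1^2.\tag{5}$$

Every admissible $A$ also has a constant $c_A$ such that

$$\|y-x\|_1\le c_A\|A(y-x)\|\quad\text{for all certified }y\text{ and }k\text{-sparse }x.\tag{6}$$

Indeed, let $S=\operatorname{supp}x$ and $w=A^+Ah$. Then $\|y\|_1\le\|x+w\|_1$, so $\|h_{S^c}\|_1-\|h_S\|_1\le\|w\|_1$. The null space property [4] and compactness give $c>0$ with $\|h'_{S^c}\|_1-\|h'_S\|_1\ge c\|h'\|_1$ on $\ker A$. Taking $h'=h-w$ proves (6). Together with (10) below, this shows that $C(\theta)$ and $R(\lambda)$ are finite.

### B. Three comparison lemmas

In this subsection $A\in\mathcal A(k,\mu)$. The first lemma turns a bad instance of one model into a bad instance of the other.

**Lemma 1.** *Let $x$ be $k$-sparse, let $v\ne0$ certify $y$, and put $h=y-x$ and $\bar v=v/\|v\|$. If $\|Ah+\rho\bar v\|\le1$, then*

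$$\|h\|\le\frac{1+\rho}{1+\theta}\,C(\theta)\ \ \text{for }0<\theta\le\rho,\qquad\|h\|\le\frac{1+\rho}{1+\lambda\|v\|}\,R(\lambda)\ \ \text{for }0<\lambda\|v\|\le\rho.\tag{7}$$

*Moreover, for all $k$-sparse $x,x'$ and all $\theta,\lambda>0$,*

$$\|x-x'\|\le\min\{C(\theta),R(\lambda)\}\,\|A(x-x')\|.\tag{8}$$

*Proof.* Let $\rho'$ be $\theta$ or $\lambda\|v\|$, and put $\alpha=(1+\rho')/(1+\rho)\le1$. Then $\alpha y$ solves the corresponding model with $b=\alpha Ay+\rho'\bar v$. The noise relative to $\alpha x$ is $\alpha(Ah+\rho\bar v)-(1-\alpha)\bar v$, which has norm at most $1$. This proves (7).

For (8), admissibility lets us scale $x\ne x'$ so that $\|A(x-x')\|=2$. Any solution for $b=A(x+x')/2$ then lies within the worst-case error of both $x$ and $x'$. ∎

For $k$-sparse $x$, let $v_x$ be its certificate of least norm. It depends only on the signs of $x$. Put

$$\Phi=\max_x\|v_x\|,\qquad\psi=\sqrt\mu\,\Phi.$$

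The number $\sqrt k/\Phi$ is a compatibility constant. The construction behind (11) below is a form of the large-signal bias argument of Bellec [17]; see also van de Geer [18].

**Lemma 2.** *We have $\Phi\ge\sqrt k$ and*

$$\|h_S\|_1-\|h_{S^c}\|_1\le\Phi\|Ah\|\quad\text{for all }h\text{ and }|S|\le k.\tag{9}$$

*If $x$ is $k$-sparse and $\|z\|\le1$, every solution of (3) satisfies*

$$\|r\|^2\le1+\lambda^2\Phi^2.\tag{10}$$

*Finally, there is $K\ge\Phi/\sqrt k\ge1$ such that, for all $\theta,\lambda>0$,*

$$C(\theta)\ge(1+\theta)K,\qquad R(\lambda)\ge(1+\lambda\Phi)K,\qquad\psi\le\sqrt3+\omega K.\tag{11}$$

*Proof.* Pairing $Ah$ with $v_{h_S}$ gives (9). A random sign vector $s$ on $k$ coordinates has $\mathbb E\|As\|^2=k$, so (9) gives $\Phi\ge\sqrt k$.

Monotonicity of the subdifferential gives $\langle r-\lambda v_x,z-r\rangle\ge0$. Hence

$$\|r\|^2\le\langle r,z+\lambda v_x\rangle-\lambda\langle v_x,z\rangle\le\tfrac12\|r\|^2+\tfrac12\|z\|^2+\tfrac12\lambda^2\|v_x\|^2,$$

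which proves (10).

Choose a sign vector $s$ with support $S$, $|S|\le k$, such that $v=v_s$ has norm $\Phi$. The Lagrange multipliers of the quadratic program defining $v$ form a vector $h$ with

$$Ah=-v,\qquad h_i(A^Tv)_i=|h_i|\quad(i\notin S).$$

Put $K=\|h\|/\Phi$. For $\rho>0$ and large $M$, take $x=Ms$ and $y=x+(1+\rho)h/\Phi$. Then $v$ certifies $y$, and $A(y-x)+\rho v/\Phi=-v/\Phi$ is a unit vector. The choices $\rho=\theta$ and $\rho=\lambda\Phi$ give the first two bounds in (11).

Next, $\Phi^2=-\langle A^Tv,h\rangle\le\|h_S\|_1-\|h_{S^c}\|_1\le\sqrt k\|h\|$, so $K\ge\Phi/\sqrt k$. These inequalities remain true if we enlarge $S$ to $k$ elements. Let $s'$ be a sign vector on $S$ with $s'_ih_i=|h_i|$. The coherence bound alone gives

$$\langle As',Ah\rangle\ge k\mu\big(\|h_S\|_1-\|h_{S^c}\|_1\big)-\big((2k-1)\mu-1\big)\|h_S\|_1.\tag{12}$$

Since $\|As'\|\le k\kappa\le k\sqrt{3\mu}$, we get

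$$k\mu\Phi^2\le k\sqrt{3\mu}\,\Phi+((2k-1)\mu-1)\sqrt k\,K\Phi.$$

Dividing by $k\sqrt\mu\,\Phi$ completes the proof. ∎

**Lemma 3.** *If $v$ certifies $y$ and $\|v\|^2\le1/(5\mu)$, then $y$ has at most $k/2$ non-zero entries, and*

$$\|y-x\|\le(1+3\psi)\|A(y-x)\|\quad\text{for every }k\text{-sparse }x.$$

*Proof.* Let $y$ have $n_0$ non-zero entries. By (5),

$$n_0^2=\langle v,A\operatorname{sgn}y\rangle^2\le\|v\|^2(n_0+\mu n_0^2).$$

Hence $n_0\le1/(4\mu)<k/2$. Thus $h=y-x$ has at most $3k/2$ non-zero entries, and its $k$ largest entries carry at least two thirds of $\|h\|_1$. By (9), $\|h\|_1\le3\Phi\|Ah\|$. The lower bound in (5) gives $\|h\|\le\|Ah\|+\sqrt\mu\|h\|_1$, as required. ∎

### C. A family of test matrices

Our examples are direct sums of one or two square matrices, which we call *cells*. The indices of a cell form a *head* $H$ of size $k$ and one or two *tails* $T_j$ of size $l\ge4k$. A cell has a parameter $\gamma>1$, and each tail has parameters $\Delta_j\in(-1,1]$ and $\eta_j>0$. We write $V_j=\Delta_j/\eta_j$.

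Take orthonormal vectors $e$ (one per cell) and $f_j$ (one per tail). Give each index group the center

$$\bar a=\frac e\gamma\ \ \text{for }H,\qquad\bar a=\frac{e/\gamma+\eta_jf_j}{1+\Delta_j}\ \ \text{for }T_j.$$

The columns in a group of size $n_0$ are $a_i=\bar a+\sqrt{1-\|\bar a\|^2}\,\pi_i$. Here the unit vectors $\pi_i$ form a centered regular simplex in a new orthogonal subspace of dimension $n_0-1$.

We consider families in which $k$, $l$ and each $\gamma$ are fixed, all $\eta_j\to0$, and the centers stay in a fixed ball of radius less than $1$. The constant $c$ below and the constants in $O(\cdot)$ depend only on these fixed data.

For a tail $T_j$ with head $H$, and for any vector $h$, put

$$p_j=\frac{1+\Delta_j}{l}1_{T_j}-\frac1k1_H,\qquad t_j=t_j(h)=\frac1{1+\Delta_j}\sum_{i\in T_j}h_i,\qquad h^\circ=h-\sum_jt_jp_j.$$

Then

$$Ap_j=\eta_jf_j,\qquad\langle Ah,f_j\rangle=\eta_jt_j,\qquad\|p_j\|^2\le\frac1k+\frac4l\le\frac2k.\tag{13}$$

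We write $j'$ for the other tail in the cell of $j$, with $t_{j'}=0$ if there is none. For $v\in\mathbb R^m$ we write $v_j=\langle v,f_j\rangle$.

**Lemma 4.** *These matrices are invertible, hence admissible. For a suitable $c$, the following hold with $B=c\|A^TAh\|_\infty\le c\|Ah\|$.*

*(i) Every $h$ satisfies $\|h^\circ\|_1\le B$. If $|t_j|>B$, all entries of $h$ on $T_j$ are non-zero with the sign of $t_j$. If $|t_j|>|t_{j'}|+B$, all entries on its head $H$ are also non-zero, with the opposite sign.*

*(ii) Let $v$ certify $y$, let $x$ be supported in a set $S$ of size $k$, and let $h=y-x$. Then*

$$\operatorname{sgn}(t_j)\,\eta_jv_j\ge\begin{cases}\Delta_j-4k/l&\text{if }|t_j|>B,\\ \Delta_j+|H\setminus S|/k&\text{if }|t_j|>|t_{j'}|+B.\end{cases}$$

*(iii) Fix a cell and put $v=\gamma e+\sum_iV_if_i$, summed over its tails. Let $j$ be one of these tails, and assume $V_{j'}\le0$ if $j'$ exists. Then for every $\lambda>0$,*

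$$\min\{R(\lambda),\,C(\lambda\|v\|)\}\ge\frac{1-\lambda V_j}{\sqrt k\,\eta_j}.$$

*Proof.* (i) For $i,i'$ in one group of size $n_0$,

$$\langle a_i-a_{i'},Ah\rangle=(1-\|\bar a\|^2)\frac{n_0}{n_0-1}(h_i-h_{i'}).\tag{14}$$

The sum of $h^\circ$ over a tail is zero. Its sum over a head is $\gamma\langle Ah,e\rangle=\frac{\gamma^2}k\sum_{i\in H}\langle a_i,Ah\rangle$. Hence $\|h^\circ\|_1=O(\|A^TAh\|_\infty)$. Together with (13), this also proves invertibility.

On $T_j$ we have $h_i=(1+\Delta_j)t_j/l+h_i^\circ$, where $1+\Delta_j>1/\gamma$. On $H$ we have $h_i=-(t_j+t_{j'})/k+h_i^\circ$. The sign statements follow for large enough $c$.

(ii) By symmetry let $t_j>0$. Put $g=A^Tv$, so that $\eta_jv_j=\langle g,p_j\rangle$, and put $d=|H\setminus S|=|S\setminus H|\le k$. By (i), $g=1$ on $T_j\setminus S$. Hence

$$\langle g,p_j\rangle\ge(1+\Delta_j)(1-2d/l)-1\ge\Delta_j-4d/l.$$

Under the second hypothesis, also $g=-1$ on $H\setminus S$. This adds $2d/k$ to the bound, and $2d/k-4d/l\ge d/k$.

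(iii) We may assume $\lambda V_j<1$. The vector $A^Tv$ equals $1$ on the cell and $0$ elsewhere, so $v$ certifies every non-negative vector supported on the cell. Take

$$t_j=\frac{1-\lambda V_j}{\eta_j},\qquad t_{j'}=-\frac{\lambda V_{j'}}{\eta_{j'}}\ge0,\qquad h=t_jp_j+t_{j'}p_{j'}-\frac{\lambda\gamma^2}k1_H,$$

omitting $j'$ if it does not exist. Then $Ah+\lambda v=f_j$. For $x=M1_H$ with $M$ large, $y=x+h$ is non-negative. It therefore solves (3), and (2) with $\theta=\lambda\|v\|$, for the noise $z=f_j$. Finally, $\|h\|\ge\|h_H\|\ge t_j/\sqrt k$. ∎

A tail with $V_j<0$ creates a bias that grows with $\lambda$. A tail with $V_j>0$ creates an error of order $1/\eta_j$ when $\lambda\le1/(2V_j)$. The next lemma shows that the constrained model largely avoids the second kind of error.

**Lemma 5.** *Take two cells, with the single tails $T_1$ and $T_2$ respectively. Let $\gamma$ be the parameter of the second cell, and suppose that $V_2>0$ and $\eta_2=o(\eta_1)$. Then*

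$$C(1)\le(1+o(1))\max\Big\{\frac{2\|p_1\|}{\eta_1},\ \frac{\gamma^2\|p_2\|}{2\eta_2V_2^2}\Big\}.$$

*If also $V_2\ge\gamma$, then $C(2)\le(3+o(1))\|p_1\|/\eta_1$.*

*Proof.* Let $y$ solve (2) with $\theta\in\{1,2\}$, and fix $S\supseteq\operatorname{supp}x$ of size $k$. Since $\|Ah\|\le1+\theta$, we have $|t_1|\le(1+\theta)/\eta_1$ and $\|h^\circ\|_1\le B=O(1)$. If $|t_2|\le B$, we are done.

By symmetry assume $t_2>B$. Then $h$ has more than $k$ non-zero entries, so $y\ne0$ and $r=\lambda v$ for some $\lambda>0$ and some certificate $v$. From $\langle z,f_2\rangle=\eta_2t_2+\lambda v_2$ we get $\lambda v_2\le1$. We also have

$$1\ge\|z\|^2=\theta^2+\|Ah\|^2+2\lambda\langle v,Ah\rangle.$$

In particular $\langle v,Ah\rangle\le0$. Completing the square shows that

$$\langle v,Ah\rangle\ge\alpha t_2-\alpha'\|Ah\|\quad\Longrightarrow\quad\theta^2-1+2\lambda\alpha t_2\le(\lambda\alpha')^2.\tag{15}$$

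Let $H$ and $e$ belong to the second cell.

*Case $S\ne H$.* Lemma 4(ii) gives $\langle A^Tv,p_2\rangle=\eta_2v_2\ge1/k$, so $\lambda\le k\eta_2$. By (13) and Lemma 4(i), $\|h-t_2p_2\|_1=O(\|Ah\|/\eta_1)$. Thus (15) applies with $\alpha=1/k$ and $\alpha'=O(1/\eta_1)$. It yields $t_2=O(\eta_2/\eta_1^2)=o(1/\eta_1)$, which suffices.

*Case $S=H$.* Lemma 4(ii) gives $v_2\ge V_2$, so $\lambda\le1/V_2$. Let $I$ be the index set of the first cell. Since $h$ is negative on $H$ and positive on $T_2$,

$$\begin{aligned}0\ge\langle v,Ah\rangle&\ge\|h_{S^c}\|_1-\|h_S\|_1\\&=\|h_I\|_1+\langle\gamma e+V_2f_2,Ah\rangle\\&\ge\|h_I\|_1+\Delta_2t_2-\gamma\|Ah\|.\end{aligned}$$

Hence $t_1=O(1)$, and (15) applies with $\alpha=\Delta_2$ and $\alpha'=\gamma$. For $\theta=1$ it gives $t_2\le\gamma^2/(2\eta_2V_2^2)$. For $\theta=2$ and $V_2\ge\gamma$ it gives $3\le1$, so this case cannot occur. ∎

## III. Main Results

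The first theorem compares the two models on every admissible matrix. The second shows that the comparisons cannot be improved.

**Theorem 1.** *Let $k\ge2$ and $1/(2k-1)\le\mu\le1$. Every $A\in\mathcal A(k,\mu)$ satisfies*

*(a) $R^*\le8\,(1+\omega C_1)^{2/3}\,C_1$;*

*(b) $R^*\le7\,(1+\omega C^*)\,C^*$;*

*(c) $C^*\le14\,(1+\omega R^*)^{1/2}\,R^*$.*

**Theorem 2.** *Let $k\ge2$ and $1/(2k-1)<\mu\le1$. For all $N\ge N_0(k,\mu)$, each of the following holds for some matrix in $\mathcal A(k,\mu)$ whose size does not depend on $N$:*

*(a) $C_1\le3N$ and $R^*\ge\frac1{24}(\omega N)^{2/3}N$;*

*(b) $C^*\le C(2)\le5N$ and $R^*\ge\frac1{24}\,\omega N^2$;*

*(c) $R^*\le9N$ and $C^*\ge\frac1{10}(\omega N)^{1/2}N$;*

*(d) $C_1\ge N$, while $R^*$ is bounded in terms of $k$ and $\mu$ only.*

**Remark 1.** By Theorem 2(a)–(c), all three bounds of Theorem 1 are attained up to absolute constants as the errors grow, including their dependence on $k$ and $\mu$. By part (d), $C^*$ cannot be replaced by $C_1$ in Theorem 1(c). The lower bounds on $R^*$ hold for the true error at every $\lambda$. They therefore also limit any guarantee for approximately sparse signals of the kind proved in [6], since such a guarantee covers sparse signals.

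**Corollary 1.** *Let $k\ge2$. Every admissible matrix with coherence at most $1/(2k-1)$ satisfies*

$$\tfrac18C^*\le R^*\le4C^*,\qquad R\Big(\theta\sqrt{\tfrac5{2k-1}}\Big)\le4C(\theta)\quad\text{for all }\theta>0.$$

*For $1/(2k-1)<\mu\le1$, each of the ratios $R^*/C_1$, $R^*/C^*$ and $C^*/R^*$ is unbounded on $\mathcal A(k,\mu)$.*

**Remark 2.** Under the condition of [5] and [6], any $\ell_2$ error bound for (2) over $k$-sparse signals thus passes to (3), with an explicit $\lambda$ and a loss of at most $4$. This includes bounds that use further properties of the matrix. Under any weaker coherence condition no constant-factor transfer exists, even among matrices for which both models are robust.

**Remark 3.** The examples are square, but they can be made arbitrarily wide. Take their direct sum with a fixed wide matrix $D$ of full row rank, with unit columns and coherence below $1/(2k-1)$. Such a $D$ is admissible [5]. By (6), the part $h_D$ of an error $y-x$ satisfies $\|h_D\|_1=O(\|D^TDh_D\|_\infty)$, so it can be absorbed into $h^\circ$. The proof of Theorem 2 is then unchanged, with $N_0$ and the bound in (d) also depending on $D$.

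*Proof of Theorem 1.* We begin with (b). Fix $\theta$ and put $\lambda=\sqrt{5\mu}\,\theta$. Let $y$ solve (3), and put $v=r/\lambda$.

If $\|r\|\le\theta$, Lemma 3 and (11) give

$$\|h\|\le(1+3\psi)(1+\theta)\le(1+3\psi)C(\theta).$$

If $\|r\|>\theta$, then (7) and (10) give

$$\|h\|\le\frac{2+\sqrt5\,\psi\theta}{1+\theta}C(\theta)\le(1+3\psi)C(\theta),$$

where we used $\psi\ge\sqrt{k\mu}>1/\sqrt2$. Therefore

$$R(\sqrt{5\mu}\,\theta)\le(1+3\psi)C(\theta).\tag{16}$$

By (11), $\psi\le\sqrt3+\omega C(\theta)$. Taking the infimum over $\theta$ proves (b).

For (c), fix $\lambda$, write $R=R(\lambda)$, and put $\theta=\sqrt{1+\lambda^2\Phi^2}$. By (11), $\theta\le\theta K\le R$. Let $y$ solve (2), so that $\|Ah\|\le2\theta$. Take $v=0$ if $y=0$, and otherwise take a certificate with $r=\theta v/\|v\|$.

Suppose first that $\|v\|^2\le1/(5\mu)$. Lemma 3 and (11) give

$$\|h\|\le2(1+3\psi)\theta\le(13+6\omega)R.\tag{17}$$

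Since $y$ is $k$-sparse, (8) also gives $\|h\|\le2\theta R\le2R^2$. Hence

$$\|h\|/R\le13+\min\{6\omega,2R\}\le13+4\sqrt{\omega R}.$$

Suppose next that $\|v\|^2>1/(5\mu)$. The vector $y$ solves (3) with the parameter $\theta/\|v\|$. Applying (10) with this parameter shows that $\theta/\|v\|\ge\lambda$. With $\nu=\lambda/\sqrt{5\mu}$ and $X=\lambda\Phi=\sqrt5\,\nu\psi$, (7) then gives

$$\|h\|\le\frac{2+X}{1+\nu}R.\tag{18}$$

By (11), $K\le R/X$, and so $X\le\sqrt{15}\,\nu+\sqrt5\,\nu\omega R/X$. Thus $X\le4\nu+2\sqrt{\nu\omega R}$, and $\|h\|/R\le4+\sqrt{\omega R}$.

In both cases $\|h\|\le14\sqrt{1+\omega R}\,R$. Taking the infimum over $\lambda$ proves (c).

For (a), put $L=4/(9\lambda)$ and $\beta=\kappa L$. We claim that

$$R(\lambda)\le C_1\max\Big\{1+\frac{\lambda\Phi}2,\ \frac32(2+\beta)^2+\beta\Big\}.\tag{19}$$

Let $y$ solve (3), and put $\rho=\|r\|$ and $v=r/\lambda$. If $\rho\ge1$, the first term follows from (7) and (10).

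If $\rho<1$, we shrink $y$ until it is either sparse or a solution of a constrained problem. Let $w_i=\operatorname{sgn}(y_i)\min\{|y_i|,\tau\}$, where $\tau$ is the largest number in $[0,L/k]$ for which $\|w\|_1\le L$. Then $\|w\|^2\le L^2/k\le\beta^2$, and (5) gives $\|Aw\|\le\beta$. Put $y'=y-w$ and $h'=y'-x$. Then $v$ certifies $y'$, and $\|Ah'\|\le2+\beta$.

If $\|w\|_1<L$, then $\tau=L/k$ and $y'$ is $k$-sparse. By (8), $\|h'\|\le(2+\beta)C_1$.

If $\|w\|_1=L$, then $\langle v,Aw\rangle=L$, so $\rho>0$. With $\bar v=r/\rho$,

$$\langle\bar v,Ah'\rangle\le1-\rho-\frac4{9\rho}\le-\frac13.$$

For $E=\frac32(2+\beta)^2$ it follows that

$$\|Ah'+E\bar v\|^2\le(2+\beta)^2-\tfrac23E+E^2=E^2.$$

Applying (7) to $x/E$ and $y'/E$, with residual norm and tolerance both equal to $1$, gives $\|h'\|\le EC_1$. Since $\|h\|\le\|h'\|+\beta$ and $C_1\ge1$, (19) follows.

Finally, put $q=(1+\omega C_1)^{1/3}$ and choose $\lambda$ so that $\beta=q/10$. By (11), $\psi\le\sqrt3q^3$, and therefore

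$$\frac{\lambda\Phi}2=\frac{20\kappa\Phi}{9q}\le\frac{20}3q^2.$$

Both terms of the maximum in (19) are at most $8q^2$, which proves (a). ∎

*Proof of Theorem 2.* All cells use the parameters

$$\xi=\frac{(2k-1)\mu-1}{4k\mu}\in\Big(0,\frac12\Big),\qquad\gamma^{-2}=\mu(1-\xi),\qquad l=\Big\lceil\frac{8k}\xi\Big\rceil,\tag{20}$$

and all tails will have $-\xi/2\le\Delta_j\le1$ for large $N$. Note that

$$\frac{\sqrt k\,\xi}\gamma=\frac\omega4\sqrt{1-\xi}\ge\frac\omega6.\tag{21}$$

We first check the coherence. Since $1-\xi<(1-\xi/2)^2$, the squared norms of the centers stay below a constant smaller than $\mu$ once the $\eta_j$ are small. This bounds the inner products between different groups. Within a group of size $n_0$, the inner product is

$$\|\bar a\|^2-\frac{1-\|\bar a\|^2}{n_0-1}<\mu.$$

For a tail it is at least $-1/(l-1)\ge-\mu$. For a head it equals $(k\gamma^{-2}-1)/(k-1)$, which is at least $-\mu$ because $k\gamma^{-2}\ge k\mu(1-4\xi)=1-(k-1)\mu$. Hence the matrices belong to $\mathcal A(k,\mu)$.

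*Parts (a) and (b).* Take two cells with one tail each. Let $\Delta_1=-\xi/2$, $\eta_1=1/(\sqrt kN)$ and $V_2>0$. Apply Lemma 4(iii) to the second cell when $\lambda V_2\le1/2$, and to the first cell otherwise. By (21),

$$R^*\ge\min\Big\{\frac1{2\sqrt k\,\eta_2},\ \frac{\gamma\,\omega N^2}{24V_2}\Big\}.$$

For (a), put $q=(\omega N)^{1/3}$, $V_2=\gamma q$ and $\eta_2=\eta_1/q^2$. Then $R^*\ge q^2N/24$, while Lemma 5 and (13) give $C_1\le(2\sqrt2+o(1))N$.

For (b), put $V_2=\gamma$ and $\eta_2=\eta_1^3$. Then $R^*\ge\omega N^2/24$ for large $N$, while Lemma 5 gives $C(2)\le(3\sqrt2+o(1))N$.

*Part (c).* The first cell has the tails $T_1,T_2$, and the second has the tail $T_3$. Put

$$q=\Big(\frac{\sqrt k\,\xi N}{2\gamma}\Big)^{1/2}\ge\Big(\frac{\omega N}{12}\Big)^{1/2},$$

$$\eta_3=\frac1{\sqrt kN},\quad\eta_1=q\eta_3,\quad\eta_2=\eta_3^2,\qquad V_1=-q\gamma,\quad V_2=\gamma,\quad V_3=-\gamma.$$

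Then $\Delta_1=-\xi/2$, while $\Delta_2$ and $\Delta_3$ tend to zero.

The vector $v$ of Lemma 4(iii) has norm at least $q\gamma$ for the first cell, and norm $\sqrt2\gamma$ for the second. Apply that lemma with $\lambda=\theta/\|v\|$. If $\theta\le q/2$, the tail $T_2$ gives $C(\theta)\ge\sqrt kN^2/2$. If $\theta>q/2$, the tail $T_3$ gives $C(\theta)\ge qN/(2\sqrt2)$. Hence $C^*\ge(\omega N)^{1/2}N/10$ for large $N$.

Now let $y$ solve (3) with $\lambda=1/\gamma$, and put $v=r/\lambda$. From $|\langle z,f_j\rangle|\le1$ we get

$$\eta_j|t_j|\le1-\operatorname{sgn}(t_j)\,v_j/\gamma.\tag{22}$$

Use the first bound of Lemma 4(ii) for $j=1$, noting that $\Delta_1-4k/l\ge2\Delta_1$. Use the second bound for $j=2,3$. Then (22) yields

$$|t_1|\le\max\Big\{B,\frac{1+2q}{\eta_1}\Big\},\qquad|t_2|\le|t_1|+B,\qquad|t_3|\le\max\Big\{B,\frac2{\eta_3}\Big\}.$$

In particular $\|h\|_1=O(N+\|Ah\|)$. On the other hand,

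$$\|Ah\|^2=\langle Ah,z-\lambda v\rangle\le\|Ah\|+\lambda\|h\|_1.\tag{23}$$

Thus $B=O(\sqrt N)$, and each $|t_j|$ is at most $(2+o(1))\sqrt kN$. By (13), $R^*\le(6\sqrt2+o(1))N\le9N$.

*Part (d).* Take one cell with one tail, with $V_1=\gamma$ and $\eta_1=1/(4\sqrt kN)$. Lemma 4(iii) with $\lambda=1/(\sqrt2\gamma)$ gives $C_1\ge4(1-1/\sqrt2)N\ge N$.

For (3) with $\lambda=1/\gamma$, Lemma 4(ii) and (22) force $|t_1|\le B$. Hence $\|h\|_1=O(\|Ah\|)$, and (23) gives $\|h\|_1=O(1)$. ∎

*Proof of Corollary 1.* Let $\mu=1/(2k-1)$. We use the certificate of Fuchs [19]. For a sign vector $s$ with support $S$, $|S|\le k$, let $u$ be supported on $S$ with $(A^TAu)_S=s$. Diagonal dominance gives

$$\|u\|_\infty\le\frac1{1-(k-1)\mu}=\frac1{k\mu}.$$

Hence $Au$ certifies $s$, and $\|Au\|^2=\langle u,s\rangle\le1/\mu$. Thus $\psi\le1$. Now (16) gives the factor $4$, and (17) and (18) give the factor $8$. The last statement follows from Theorem 2. ∎

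## IV. Extensions

We first treat the DS models, and then find the exact constant in the $5/3$ law.

### A. The constrained and the regularized DS models

Suppose that $\|A^Tz\|_\infty\le1$. Let $C_{\rm DS}$ be the worst-case $\ell_2$ error over $k$-sparse signals of the Dantzig selector [20],

$$\min_y\|y\|_1\quad\text{s.t.}\quad\|A^T(b-Ay)\|_\infty\le1.\tag{24}$$

Let $R_{\rm DS}$ be the infimum over $\lambda>0$ of the worst-case error of the model studied in [6],

$$\min_y\ \|y\|_1+\frac1{2\lambda}\|A^T(b-Ay)\|_\infty^2.\tag{25}$$

**Theorem 3.** *Let $k\ge2$. Every admissible matrix with coherence at most $1/(2k-1)$ satisfies $R_{\rm DS}\le7C_{\rm DS}$. If $1/(2k-1)<\mu\le1$, then for all large $N$ some matrix in $\mathcal A(k,\mu)$ satisfies*

$$C_{\rm DS}\le c'N,\qquad R_{\rm DS}\ge N^2/c',$$

*where $c'$ depends only on $k$ and $\mu$.*

**Remark 4.** We do not use Theorem 2 of [6], whose stated dependence on $k$ is incorrect. For $A=I$, $z=0$ and $x=M1_S$ with $|S|=k$ and $M>k\lambda$, the solution of (25) is $x-k\lambda1_S$. Thus $\|A^TAh\|_\infty=k\lambda$, which exceeds the asserted bound $2(\sqrt k\lambda+\epsilon)$ when $k\ge5$ and $\epsilon$ is small.

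*Proof of Theorem 3.* Write $G=A^TA$, $d=A^Tr=A^Tz-Gh$ and $\tau=\|d\|_\infty$. A vector $y$ solves (25) if and only if there is $u$ such that

$$Au\text{ certifies }y,\qquad\langle u,d\rangle=\tau\|u\|_1,\qquad\tau=\lambda\|u\|_1.\tag{26}$$

Every solution of (24) has a certificate $Au$ with $\langle u,d\rangle=\|u\|_1$.

Let $\mu=1/(2k-1)$, and let $y$ solve (25) with $\lambda=3\mu$. By (12), $\|x\|_1-\|y\|_1\le\|Gh\|_\infty/\mu\le(1+\tau)/\mu$. Comparing the objective at $y$ and at $x$ gives $\tau^2\le1+6(1+\tau)$, so $\tau\le7$.

If $\tau\ge1$, then $y/\tau$ solves (24) for the data $b/\tau$, and $\|h\|\le7C_{\rm DS}$. If $\tau<1$, the support size $n_0$ of $y$ satisfies

$$n_0=\langle u,G\operatorname{sgn}y\rangle<\frac{1+\mu n_0}{3\mu}.$$

Hence $n_0<k$, and the midpoint argument used for (8) gives $\|h\|\le C_{\rm DS}\|Gh\|_\infty\le2C_{\rm DS}$.

Now let $\mu>1/(2k-1)$. Take two cells with the parameters (20) and one tail each. Fix $U>\max\{c,\gamma^2\}$, with $c$ from Lemma 4, and put

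$$\eta_1^2=N^{-1},\qquad\Delta_1=-\xi/2,\qquad\eta_2^2=N^{-2},\qquad\Delta_2=U\eta_2^2.$$

Let $y$ solve (24). Then $\|Gh\|_\infty\le2$, so $B=O(1)$. Since $\langle p_j,Gh\rangle=\eta_j^2t_j$, we have $t_1=O(N)$.

Suppose that $t_2>B$. Lemma 4(ii) with $v=Au$ gives $t_2(u)\ge U>c\|Gu\|_\infty$. By Lemma 4(i), $u$ has the signs of $p_2$ on the second cell, so $d=\operatorname{sgn}p_2$ there. Then

$$\langle A^Tz,p_2\rangle=\eta_2^2t_2+\|p_2\|_1>\|p_2\|_1,$$

which contradicts $\|A^Tz\|_\infty\le1$. By symmetry $|t_2|\le B$, and therefore $C_{\rm DS}=O(N)$.

For the lower bound, put

$$u^{(j)}=\frac{\gamma^2}k1_H+\frac{\Delta_j}{\eta_j^2}p_j,\qquad h^{(j)}=G^{-1}\operatorname{sgn}p_j,\qquad\tau_j=\lambda\|u^{(j)}\|_1,$$

where $H$ is the head of cell $j$. The vector $Au^{(j)}=\gamma e+V_jf_j$ certifies every non-negative vector on that cell. The vector $h^{(j)}$ is supported on the cell, is constant on $T_j$ by (14), and has $t_j(h^{(j)})=\|p_j\|_1/\eta_j^2\ge\eta_j^{-2}$. Moreover,

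$$\operatorname{sgn}u^{(1)}=-\operatorname{sgn}p_1,\quad\|u^{(1)}\|_1\ge\xi N/2,\qquad\operatorname{sgn}u^{(2)}=\operatorname{sgn}p_2,\quad\|u^{(2)}\|_1\le3U.$$

If $\lambda\le1/(6U)$, take $A^Tz=\operatorname{sgn}p_2$ and $h=(1-\tau_2)h^{(2)}$. Otherwise take $z=0$ and $h=\tau_1h^{(1)}$. In each case, let $x$ be a large multiple of the corresponding $1_H$. Then $y=x+h$ satisfies (26), with $t_2\ge N^2/2$ in the first case and $t_1\ge\xi N^2/(12U)$ in the second. Since $\|h\|\ge(1+\Delta_j)t_j/\sqrt l$, the proof is complete. ∎

### B. The exact constant without a coherence restriction

**Theorem 4.** *For every $k\ge2$,*

$$\lim_{M\to\infty}\ \sup\Big\{\frac{(R^*)^3}{C_1^5}:\ A\text{ admissible},\ C_1\ge M\Big\}=\frac k{54}.$$

**Remark 5.** The constant balances two errors of (3). To leading order, the bias can reach $\lambda\sqrt k\,C_1^2/4$, and the error caused by too little regularization can reach $8C_1/(27\lambda^2)$. At the value of $\lambda$ where these agree, one matrix comes arbitrarily close to both.

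*Proof of Theorem 4.* Take $\mu=1$, so that $\kappa=1$ and $\lambda=4/(9\beta)$. Lemma 2 gives $\Phi\le\sqrt kK\le\sqrt kC_1/2$, so (19) implies

$$R^*\le C_1\max\Big\{1+\frac{\sqrt kC_1}{9\beta},\ \frac32(2+\beta)^2+\beta\Big\}.$$

Choose $\beta^3=2\sqrt kC_1/27$. As $C_1\to\infty$, both terms are $(\frac32+o(1))\beta^2$. Hence $(R^*)^3\le(1+o(1))kC_1^5/54$.

For the lower bound, fix $\zeta\in(0,1/2)$ and $l\ge4k/\zeta$. Take two cells with one tail each, the first with $\gamma=2/\zeta$ and the second with $\gamma=1+\zeta$. For $V\to\infty$, put

$$\Delta_1=\zeta-1,\qquad\eta_1=\frac1{2V^3},\qquad V_2=V,\qquad\eta_2=\frac1{8V^5}.$$

The centers stay in a ball of radius less than $1$, and $\|p_j\|^2\le(1+\zeta)/k$. Lemma 5 gives

$$\sqrt k\,C_1\le(1+o(1))(1+\zeta)^{5/2}\,4V^3.$$

Apply Lemma 4(iii) to the second cell when $\lambda V\le2/3$, and to the first cell otherwise. This gives

$$\sqrt k\,R^*\ge\min\Big\{\frac1{3\eta_2},\ \frac{2(1-\zeta)}{3V\eta_1^2}\Big\}=\frac83(1-\zeta)V^5.$$

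By Theorem 1(a), $C_1\to\infty$ along this family. Since $(8/3)^3/4^5=1/54$, letting $V\to\infty$ and then $\zeta\to0$ completes the proof. ∎

## V. Conclusion and Future Work

We compared the worst-case errors of constrained and regularized $\ell_1$-norm minimization on the same admissible matrix, for exactly sparse signals, bounded noise and parameters fixed in advance. The value $1/(2k-1)$, known as a threshold for recovery, is also the exact coherence threshold for the equivalence of the two tuned models. Beyond it they are only polynomially equivalent, and we found the sharp exponents.

Several questions remain open. The best constants in Corollary 1 are unknown, as is the exact analogue of Theorem 4 under a given coherence bound. We have not shown that the quadratic gap in Theorem 3 is the largest possible. Comparisons for approximately sparse signals, block-sparse signals and low-rank matrices are also left for future work.
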